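\documentclass[prd,aps,notitlepage,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{physics}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\U}{\mathrm{U}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\id}{\mathbf{1}}

\begin{document}
\title{An Elementary Proof of the Quantum Method of Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grootveld's quantum method of types is a measurement on $n$ copies of a state of fixed finite dimension. It has polynomially many outcomes, which become dense in the state space and whose probabilities are given, up to polynomial factors, by the reverse relative entropy. The original proof rests on Schur--Weyl duality and on the existence of exact unitary designs of polynomial size. We give a short, self-contained proof that uses neither, and that improves the polynomial factors. As an application, we recover Grootveld's Sanov theorem and his achievability bound for testing between two closed sets of states.
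\end{abstract}
\maketitle

\section{Introduction}

A sample of size $n$ from a fixed finite alphabet has one of polynomially many empirical distributions, and the relative entropy gives the probability of each up to a polynomial factor. These two facts are the basis of the method of types \cite{Csiszar}, and both are proved by elementary counting.

Quantum counterparts have relied on representation theory. Early versions \cite{HarrowThesis,Notzel} estimate the spectrum of a state or its statistics in a chosen basis. Keyl's measurement \cite{Keyl} estimates the whole state, with a continuum of outcomes. Grootveld \cite{Grootveld} reduced these to polynomially many and so obtained a quantum method of types, which Liu and Hayashi \cite{LiuHayashi} have since used for conditional limit theorems. Both works use the Schur--Weyl decomposition, dimension estimates for its irreducible factors, and the existence of small exact unitary designs \cite{Kane,Etayo}.

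We prove Grootveld's theorem, for every dimension and every $n$, without these tools. A product of antisymmetric states already has the desired probabilities up to a scalar. The task is therefore to write the identity as a combination of polynomially many symmetrized states of this kind, with no coefficient too small. Counting letters in words gives a continuous combination, and a variance computation makes it finite. The upper bound on the probabilities and the density of the outcomes then follow because probabilities sum to one.

The resulting measurement is again a discretization of Keyl's, and the steps have precedents. Products of antisymmetric states are the classical highest-weight vectors, and Keyl's effects are described through them in \cite{LiuHayashi}. Our letter count is the usual dominance argument for Young diagrams \cite{FultonHarris}, and the continuous combination is an operator form of the zonal expansion of $(\Tr X)^n$ \cite{FarautKoranyi}. In place of dimension formulas we use the post-selection idea of Christandl, K\"onig and Renner \cite{CKR}. In place of designs we use least-squares weights at random nodes, as in Migliorati and Nobile \cite{MiglioratiNobile}; a related reweighting of approximate designs appears in \cite{DuChengMa}. We prove each of these steps in the form needed. For a different tomography protocol analyzed without representation theory, see \cite{LoweTan}.

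\section{Preliminaries}

\subsection{Notation}

Fix $d,n\ge1$. Write $\mc D_d$ for the states on $\mb C^d$ and $dU$ for the Haar probability measure on $\U(d)$. The trace and Hilbert--Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. The space $\mc H_n=(\mb C^d)^{\otimes n}$ has the basis $\ket{y}$ indexed by words $y\in\{1,\dots,d\}^n$, and $\pi\in S_n$ acts on it by permuting the factors.

Let $\Lambda$ be the set of integer vectors $\lambda_1\ge\dots\ge\lambda_d\ge0$ with sum $n$, and put $\lambda_{d+1}=0$ and $\bar\lambda=\lambda/n$. Our bounds are stated in terms of
\[
 N:=\binom{n+d^2-1}{n},
\]
the number of monomials of degree $n$ in $d^2$ variables. Note that $|\Lambda|\le N\le(n+1)^{d^2-1}$.

Let $\Delta_k(X)$ be the determinant of the upper left $k\times k$ block of $X$, and $H$ the Shannon entropy in nats. For states $\rho$ and $\sigma=U\diag(x)U^\dagger$, with $x_1\ge\dots\ge x_d\ge x_{d+1}:=0$, the reverse relative entropy \cite{Keyl,AudenaertDatta} is defined by
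\begin{equation}\label{eq:DR}
 e^{-D_R(\sigma\|\rho)}
 =e^{H(x)}\prod_{k=1}^d\Delta_k(U^\dagger\rho U)^{x_k-x_{k+1}},
\end{equation}
where $0^0=1$. The choice of $U$ is immaterial, because $\sigma$ determines the span of the first $k$ columns of $U$ whenever $x_k>x_{k+1}$. If $\sigma$ has rank $s$ and support projector $Q$, the product is nonzero exactly when $\Delta_s(U^\dagger\rho U)>0$, that is, when $\rank(Q\rho Q)=s$. Since $\rho\ge0$, we have $\rank(Q\rho Q)=\rank(Q\rho)=\rank(\sigma\rho)$. So $D_R$ is finite exactly when $\rank(\sigma\rho)=\rank(\sigma)$, as in \cite{Grootveld}.

The following inequality is derived in \cite{Grootveld} from a fidelity bound of \cite{HayashiFang}. It can also be read off from a triangular factorization, a familiar way to handle these minors \cite{AudenaertDatta,ODonnellWright}.

\begin{lemma}[Pinsker-type bound]\label{lem:pinsker}
For $\sigma,\rho\in\mc D_d$, we have $D_R(\sigma\|\rho)\ge\frac14\|\sigma-\rho\|_1^2$ and $D_R(\sigma\|\sigma)=0$.
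\end{lemma}
\begin{proof}
We may assume $D_R(\sigma\|\rho)<\infty$. Put $R=\diag(\sqrt{x})$ and write $U^\dagger\rho U=CC^\dagger$, with $C$ lower triangular and $C_{ii}\ge0$. Then $\|R\|_2=\|C\|_2=1$ and $\Delta_k(CC^\dagger)=C_{11}^2\cdots C_{kk}^2$. By \eqref{eq:DR} and $\log t\le t-1$,
\begin{align*}
 D_R(\sigma\|\rho)&=-2\sum_{i:\,x_i>0}x_i\log\frac{C_{ii}}{\sqrt{x_i}}\\
 &\ge2-2\sum_i\sqrt{x_i}\,C_{ii}=\|R-C\|_2^2 .
\end{align*}
By Cauchy--Schwarz,
\[
 \|\sigma-\rho\|_1=\|(R-C)R+C(R-C)^\dagger\|_1\le2\|R-C\|_2 .
\]
For $\rho=\sigma$ take $C=R$, so that every logarithm vanishes.
\end{proof}

\subsection{Permutation-invariant operators}

Let $\mc I_n$ be the real vector space of Hermitian operators on $\mc H_n$ that commute with every $\pi\in S_n$.

\begin{lemma}[Testing with tensor powers]\label{lem:iid}
\leavevmode
\begin{enumerate}
\item[(a)] An operator $M\in\mc I_n$ is determined by the numbers $\Tr[M\rho^{\otimes n}]$, $\rho\in\mc D_d$. Also, $\dim\mc I_n\le N$.
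\item[(b)] If $P\in\mc I_n$ is a nonzero projector, then $\Tr[P\rho^{\otimes n}]\ge1/N$ for some $\rho\in\mc D_d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The multilinear form $\Tr[M(X_1\otimes\dots\otimes X_n)]$ on Hermitian matrices determines $M$ and is symmetric. By polarization, $M$ is determined by $X\mapsto\Tr[MX^{\otimes n}]$, a homogeneous polynomial of degree $n$ in $d^2$ real variables. Such polynomials form a space of dimension $N$. Their values on states determine them on the open cone $X>0$, hence everywhere.

(b) Let $\Pi$ project onto the symmetric subspace of $(\mb C^d\otimes\mb C^d)^{\otimes n}$, which has dimension $N$. We use the standard identity
\[
 \Pi=N\,\mb E\,\ketbra{\psi}{\psi}^{\otimes n},
\]
where $\psi$ is a uniformly random unit vector in $\mb C^d\otimes\mb C^d$ \cite{HarrowChurch}. (For a standard complex Gaussian vector $g$, Wick's formula reads $\mb E\ketbra{g}{g}^{\otimes n}=n!\,\Pi$. Integrate out the length of $g$ and compare traces.) The nonzero vector $\sum_yP\ket{y}\otimes\ket{y}$ is fixed by both of the projectors $\Pi$ and $P\otimes\id$. Writing $\rho_\psi$ for the first marginal of $\psi$, we get
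\[
 1\le\Tr[(P\otimes\id)\Pi]=N\,\mb E\Tr[P\rho_\psi^{\otimes n}].\qedhere
\]
\end{proof}

\subsection{Finite unitary averages}

Convexity alone turns a Haar average into a finite weighted sum \cite{RoyScott}, but it does not prevent some weights from being tiny. We need all of them to be at least inverse polynomial.

\begin{lemma}[Finite averages with large weights]\label{lem:average}
Let $\Omega\in\mc I_n$ be a state, $\Omega_U=U^{\otimes n}\Omega(U^\dagger)^{\otimes n}$, and $m=9N^3$. There are $U_1,\dots,U_m\in\U(d)$ and weights $w_i\ge1/(2m)$ such that
\begin{equation}\label{eq:average}
 \sum_{i=1}^mw_i\,\Omega_{U_i}=\int\Omega_U\,dU .
\end{equation}
\end{lemma}
\begin{proof}
The functions $U\mapsto\Tr[X\Omega_U]$, $X\in\mc I_n$, form a real space $F$ of dimension $r\le N$ that contains the constant $1$. Let $\phi=(\phi_1,\dots,\phi_r)^T$ be an orthonormal basis of $F$ in $L^2(dU)$ with $\phi_1=1$. Thus $\int\phi\phi^TdU=\id$ and $\int\phi\,dU=e_1$, the first coordinate vector. A translation $U\mapsto VU$ preserves $F$ and its inner product, so it multiplies $\phi$ by an orthogonal matrix. Hence $|\phi(U)|^2$ is constant, and equals its mean $r$.

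Draw $U_1,\dots,U_m$ independently from the Haar measure, and put $G=\frac1m\sum_i\phi(U_i)\phi(U_i)^T$. By independence,
\[
 \mb E\|G-\id\|_2^2=\frac{r^2-r}{m}\le\frac1{9N}.
\]
Fix a sample with $\|G-\id\|_2\le1/(3\sqrt N)$. All eigenvalues of $G$ are then at least $2/3$, and we set
\[
 w_i=\tfrac1m\,\phi(U_i)^TG^{-1}e_1 .
\]
Then $\sum_iw_i\phi(U_i)=GG^{-1}e_1=\int\phi\,dU$. So the two sides of \eqref{eq:average} have the same trace against every $X\in\mc I_n$. Both lie in $\mc I_n$, so they are equal. Finally, since $\phi^Te_1=1$,
\begin{align*}
 |mw_i-1|&=|\phi(U_i)^TG^{-1}(\id-G)e_1|\\
 &\le\sqrt N\cdot\frac32\cdot\frac1{3\sqrt N}=\frac12.\qedhere
\end{align*}
\end{proof}

\section{Quantum Types}

We prove \cite[Theorem 1]{Grootveld} in the following sharper form.

\begin{theorem}[Quantum types]\label{thm:types}
For all $d,n\ge1$ there are a finite set $\hat\Sigma_n\subset\mc D_d$ and a POVM $\mc M_n=\{M^{(n)}_\sigma\}_{\sigma\in\hat\Sigma_n}$ on $\mc H_n$ with these properties.
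\begin{enumerate}
\item (Density): Every $\tau\in\mc D_d$ satisfies
\begin{equation}\label{eq:dense}
 \min_{\sigma\in\hat\Sigma_n}\|\tau-\sigma\|_1\le2\sqrt{\frac{\log(9N^4)}{n}},
\end{equation}
and for fixed $d$ this tends to $0$ as $n\to\infty$.
\item (Exponential rate): For each $\sigma\in\hat\Sigma_n$ there is a constant $c_\sigma$ with $(18N^4)^{-1}\le c_\sigma\le1$ such that, for all $\rho\in\mc D_d$,
\begin{equation}\label{eq:rate}
 \Tr[M^{(n)}_\sigma\rho^{\otimes n}]=c_\sigma\,e^{-nD_R(\sigma\|\rho)} .
\end{equation}
In particular, the probability is $0$ if $D_R(\sigma\|\rho)=\infty$.
\item (Polynomial size): $|\hat\Sigma_n|\le9N^4$.
\end{enumerate}
\end{theorem}

The statement in \cite{Grootveld} has lower prefactor $[9d^8(n+d)^{(9d^2+d)/2}]^{-1}$, upper prefactor $(n+1)^{d^2}$, and size bound $9d^8(n+1)^{5d^2}$. Theorem~\ref{thm:types} implies all three for every $d$ and $n$, because
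\[
 18N^4\le18(n+1)^{4d^2-4}\le2(n+1)^{4d^2}.
\]

The measurement is built from the unit vectors
\begin{align*}
 \ket{a_k}&=\frac1{\sqrt{k!}}\sum_{\pi\in S_k}\mathrm{sgn}(\pi)\ket{\pi(1)\cdots\pi(k)},\\
 \ket{v_\lambda}&=\bigotimes_{k=1}^d\ket{a_k}^{\otimes(\lambda_k-\lambda_{k+1})}\in\mc H_n .
\end{align*}
To $\lambda\in\Lambda$ and $U\in\U(d)$ we attach the estimate $\sigma_{\lambda,U}=U\diag(\bar\lambda)U^\dagger$ and the state
\[
 \Omega_{\lambda,U}=\frac1{n!}\sum_{\pi\in S_n}\pi\,U^{\otimes n}\ketbra{v_\lambda}{v_\lambda}(U^\dagger)^{\otimes n}\pi^\dagger\in\mc I_n .
\]
The Leibniz formula for determinants gives $\bra{a_k}X^{\otimes k}\ket{a_k}=\Delta_k(X)$. So by \eqref{eq:DR}, for every $\rho\in\mc D_d$,
\begin{equation}\label{eq:overlap}
\begin{split}
 \Tr[\Omega_{\lambda,U}\rho^{\otimes n}]
 &=\prod_{k=1}^d\Delta_k(U^\dagger\rho U)^{\lambda_k-\lambda_{k+1}}\\
 &=e^{-nH(\bar\lambda)}\,e^{-nD_R(\sigma_{\lambda,U}\|\rho)} .
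\end{split}
\end{equation}
This is the required dependence on $\rho$. It remains to assemble these states into a POVM. Put $\bar\Omega_\lambda=\int\Omega_{\lambda,U}\,dU$.

\begin{proposition}[Resolution of the identity]\label{prop:identity}
There are numbers $b_\lambda\ge e^{nH(\bar\lambda)}/N$ such that $\sum_{\lambda\in\Lambda}b_\lambda\bar\Omega_\lambda=\id$.
\end{proposition}
\begin{proof}
\emph{The states $\bar\Omega_\lambda$ are orthogonal.} Fix $j\le d$, and call the letters $1,\dots,j$ small. Every word occurring in $\ket{a_k}$ has exactly $\min(j,k)$ small letters. So every word in $\ket{v_\lambda}$ has exactly
\[
 \sum_k(\lambda_k-\lambda_{k+1})\min(j,k)=\lambda_1+\dots+\lambda_j
\]
small letters. The vector $U^{\otimes k}\ket{a_k}$ is antisymmetric, so its words have no repeated letter, and hence at most $\min(j,k)$ small ones. So for $\mu\in\Lambda$, every word in $\pi U^{\otimes n}\ket{v_\mu}$ has at most $\mu_1+\dots+\mu_j$ small letters.

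If $\bra{v_\lambda}\pi U^{\otimes n}\ket{v_\mu}\ne0$ for some $\pi$ and $U$, it follows that $\lambda_1+\dots+\lambda_j\le\mu_1+\dots+\mu_j$ for all $j$. Taking the adjoint gives the reverse inequalities, so $\lambda=\mu$. Therefore $\bar\Omega_\lambda\bar\Omega_\mu=0$ for $\lambda\ne\mu$.

\emph{Their span contains $\id$.} Let $\mc Z$ consist of the $M\in\mc I_n$ that commute with every $U^{\otimes n}$. For such $M$, diagonalizing $\rho$ does not change $\Tr[M\rho^{\otimes n}]$. By Lemma~\ref{lem:iid}(a), $M$ is thus determined by its diagonal entries $\bra{y}M\ket{y}$. These do not change when we permute the positions of $y$ or rename its letters, so they depend only on the sorted letter counts of $y$, an element of $\Lambda$. Hence $\dim\mc Z\le|\Lambda|$, and the $|\Lambda|$ orthogonal states $\bar\Omega_\lambda\in\mc Z$ form a basis. In particular, $\id=\sum_\lambda b_\lambda\bar\Omega_\lambda$ with real $b_\lambda$.

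\emph{The coefficients are large.} Multiplying this identity by $\bar\Omega_\lambda$ gives $\bar\Omega_\lambda=b_\lambda\bar\Omega_\lambda^2$. So $b_\lambda>0$, and $b_\lambda\bar\Omega_\lambda$ is a nonzero projector. By Lemma~\ref{lem:iid}(b), some $\rho$ satisfies
\[
 \frac1N\le b_\lambda\Tr[\bar\Omega_\lambda\rho^{\otimes n}]\le b_\lambda e^{-nH(\bar\lambda)},
\]
where the second step uses \eqref{eq:overlap} and $D_R\ge0$ (Lemma~\ref{lem:pinsker}).
\end{proof}

For each $\lambda$, Lemma~\ref{lem:average} gives unitaries $U_{\lambda,i}$ and weights $w_{\lambda,i}\ge(18N^3)^{-1}$ that reproduce $\bar\Omega_\lambda$. Thus
\begin{equation}\label{eq:povm}
 \id=\sum_{\lambda\in\Lambda}\sum_{i=1}^{9N^3}b_\lambda w_{\lambda,i}\,\Omega_{\lambda,U_{\lambda,i}} .
\end{equation}
Label the term $(\lambda,i)$ by the estimate $\sigma_{\lambda,U_{\lambda,i}}$. Let $\hat\Sigma_n$ be the set of labels, and let $M^{(n)}_\sigma$ be the sum of the terms labelled $\sigma$. All terms are positive semidefinite, so this is a POVM.

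\begin{proof}[Proof of Theorem~\ref{thm:types}]
We take the claims in reverse order.
\begin{enumerate}
\item[3.] There are $9N^3|\Lambda|\le9N^4$ terms in \eqref{eq:povm}.

\item[2.] By \eqref{eq:overlap}, equation \eqref{eq:rate} holds with $c_\sigma$ the sum of $b_\lambda e^{-nH(\bar\lambda)}w_{\lambda,i}$ over the terms labelled $\sigma$. Each summand is at least $(18N^4)^{-1}$. Setting $\rho=\sigma$ in \eqref{eq:rate} shows that $c_\sigma$ is a probability, so $c_\sigma\le1$.

\item[1.] On input $\tau^{\otimes n}$, the most likely outcome $\sigma$ has probability at least $(9N^4)^{-1}$. By \eqref{eq:rate} and Lemma~\ref{lem:pinsker},
\begin{equation}\label{eq:likely}
 \tfrac14\|\sigma-\tau\|_1^2\le D_R(\sigma\|\tau)\le\tfrac1n\log(9N^4).
\end{equation}
This gives \eqref{eq:dense}.\qedhere
\end{enumerate}
\end{proof}

\section{Composite Quantum Hypothesis Testing}

The proof of the main theorem is now complete. Since our POVM is not the one in \cite{Grootveld}, we check that it supports the same applications, following the arguments given there. Throughout, $d$ is fixed.

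For $A\subseteq\mc D_d$, let $E_n(A)=\sum_{\sigma\in A\cap\hat\Sigma_n}M^{(n)}_\sigma$ and $\mb P_n[A|\rho]=\Tr[E_n(A)\rho^{\otimes n}]$. Summing \eqref{eq:rate} gives the following.

\begin{corollary}[Large-deviation bound]\label{cor:ld}
Let $\gamma=\inf_{\sigma\in A\cap\hat\Sigma_n}D_R(\sigma\|\rho)$, where $\inf\emptyset=\infty$. Then
\[
 (18N^4)^{-1}e^{-n\gamma}\le\mb P_n[A|\rho]\le9N^4e^{-n\gamma}.
\]
\end{corollary}

\begin{theorem}[Sanov theorem of \cite{Grootveld}]
For $\rho\in\mc D_d$ and $A\subseteq\mc D_d$, with the interior taken in $\mc D_d$,
\begin{align*}
 \limsup_{n\to\infty}\tfrac1n\log\mb P_n[A|\rho]&\le-\inf_{\sigma\in A}D_R(\sigma\|\rho),\\
 \liminf_{n\to\infty}\tfrac1n\log\mb P_n[A|\rho]&\ge-\inf_{\sigma\in\mathrm{int}A}D_R(\sigma\|\rho).
\end{align*}
\end{theorem}
\begin{proof}
The first bound is immediate from Corollary~\ref{cor:ld}. For the second, let $\tau\in\mathrm{int}A$ have rank $s$ and $D_R(\tau\|\rho)<\infty$, and choose $\sigma_n\in\hat\Sigma_n$ as in \eqref{eq:likely}. Then $\sigma_n\to\tau$, so eventually $\sigma_n\in A$. Also $\rank(\sigma_n)\le s$, because $D_R(\sigma_n\|\tau)<\infty$. Every subsequence has a further subsequence along which ordered eigendecompositions of $\sigma_n$ converge to one of $\tau$. Only the factors with $k\le s$ contribute to \eqref{eq:DR}, and their minors have positive limits. Hence $D_R(\sigma_n\|\rho)\to D_R(\tau\|\rho)$, and Corollary~\ref{cor:ld} applies.
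\end{proof}

For a test $0\le L_n\le\id$ of the null hypothesis $A$ against the alternative $B$, the worst-case errors are
\[
 \alpha_n=\sup_{\sigma\in A}\Tr[(\id-L_n)\sigma^{\otimes n}],\quad
 \beta_n=\sup_{\rho\in B}\Tr[L_n\rho^{\otimes n}].
\]

\begin{theorem}[Achievability bound of \cite{Grootveld}]\label{thm:testing}
For nonempty closed sets $A,B\subseteq\mc D_d$, there are tests with $\alpha_n\to0$ and
\[
 \liminf_{n\to\infty}-\tfrac1n\log\beta_n\ge\inf_{\sigma\in A,\,\rho\in B}D_R(\sigma\|\rho).
\]
\end{theorem}
\begin{proof}
Let $A_n$ be the set of states at trace-norm distance at most $n^{-1/3}$ from $A$, and take $L_n=E_n(A_n)$. Corollary~\ref{cor:ld} and Lemma~\ref{lem:pinsker} give
\[
 \alpha_n\le9N^4e^{-n^{1/3}/4},\qquad
 \beta_n\le9N^4\sup_{A_n\times B}e^{-nD_R}.
\]
The right side of \eqref{eq:DR} is upper semicontinuous in $(x,U,\rho)$, because $(a,t)\mapsto a^t$ is upper semicontinuous on $[0,1]^2$. The triples that represent $A_n\times B$ form a decreasing sequence of compact sets, whose intersection represents $A\times B$. So $\sup_{A_n\times B}e^{-D_R}$ decreases to $\sup_{A\times B}e^{-D_R}$.
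\end{proof}

The exponent in Theorem~\ref{thm:testing} is optimal for certain composite problems \cite{HayashiFang}; see \cite{Ferrezuelo} for a related converse in universal testing. Exact designs do give more than these applications need. With them the outcomes approximate every state to within $O_d(1/n)$ \cite{LiuHayashi}, which is finer than \eqref{eq:dense}. The method of types itself needs only a polynomial lower bound on the weights, and random unitaries supply it.

\end{document}
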